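# Sharp limits on the convergence rate of the optimized choice of parameters in interior-point methods

Claude

*Autonomous unpublished manuscript*

We determine the worst-case asymptotic rate of the Optimized Choice of Parameters Method (OCPM) of Santos, Villas-Bôas, Oliveira and Perin. This method selects the steplength, the centering parameter and the corrector weight by minimizing a merit function over a wide neighborhood of the central path, with parameter $\gamma$. We also allow $r$ Taylor correctors of the affine-scaling trajectory with optimized weights, and we assume exact arithmetic and exact minimization. For fixed $\gamma<1/2$, large $n$ and $r=o(n)$, we construct a linear program with $n$ variables on which the method, started from Mehrotra's point, multiplies the merit function by $1-(2(1-\gamma)+o(1))/\sqrt n$ at every iteration. Hence its Q-linear convergence cannot be improved to superlinear convergence. Up to the $o(1)$ term, no solvable linear program has a worse asymptotic factor. For feasible initial points the sharp constant is $2\sqrt{1-\gamma}$. In contrast, one extra corrector, built from the cross term of the predictor and centering directions, makes the method Q-quadratically convergent on every solvable linear program.

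## 1 Introduction

A primal-dual interior-point method for linear programming (LP) combines a few directions obtained from one matrix factorization. Several authors let an optimization subproblem choose the weights of these directions, among them Jarre and Wechs [7], Villas-Bôas and Perin [14] and Yang [17]. In the OCPM of Santos et al. [11], the steplength $\alpha$, the centering parameter $\mu$ and the corrector weight $\omega$ globally minimize the next value of a merit function, subject to staying in a wide neighborhood of the central path. Under an assumption on Mehrotra's initial point [9], they obtain Q-linear convergence and an $\mathcal O(n^4\ln(1/\varepsilon))$ iteration bound, whose constant depends on the size of the data.

There are reasons to expect more than linear convergence. The largest step algorithm, which greedily minimizes $\mu$ in a narrow neighborhood, converges superlinearly (McShane [8], Gonzaga [4]). Zhang and Tapia [18] obtain superlinear convergence in a wide neighborhood when the iterates converge. With more correctors, Wright and Zhang [16] and Stoer, Wechs and Mizuno [12] reach arbitrarily high orders, even when the solution is not unique.

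The known lower bounds do not settle the question. Todd and Ye [13] show that long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [3] build central paths with nearly $\sqrt n$ sharp turns, and Allamigeon et al. [1] rule out strongly polynomial bounds. On a given instance, these results concern a bounded stretch of the path, so they are compatible with superlinear convergence. To our knowledge, no lower bound on the local rate of OCPM has been published.

We study OCPM together with its extension to $r$ correctors, taken from the power series of Monteiro, Adler and Resende [10]. The subproblems are solved exactly. We prove the following.

* For fixed $\gamma<1/2$, large $n$ and $r=o(n)$, there is an LP on which every iteration from Mehrotra's point has reduction factor $1-(2(1-\gamma)+o(1))/\sqrt n$ (Theorem 1). On this one instance, a reduction by $\varepsilon$ costs $\Omega(\sqrt n\ln(1/\varepsilon))$ iterations for every $\varepsilon\in(0,1)$. A second example has an open set of feasible initial points and the constant $2\sqrt{1-\gamma}$.
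* Both constants are sharp for the asymptotic factor (Theorem 2).
* One mixed corrector, which costs one more backsolve, gives Q-quadratic convergence on every solvable LP (Theorem 3).

The mechanism is as follows. Near the optimal set, the centering direction has one part that moves the large variables and one that moves the small ones. A step of length $\alpha$ damps the effect of the first part by $1-\alpha$. The second part alone may point out of the neighborhood, so long steps cannot center. The greedy choice leaves no slack, and $r+1$ active constraints neutralize the $r$ correctors. The method then uses only a summable amount of centering and never escapes.

Products and quotients of vectors are componentwise, $e$ is the vector of ones, and $e_i$ is a unit vector. A caret marks a value at the next iterate.

Section 2 describes the method and expands its subproblem near the optimal set. Section 3 contains the lower bounds and Section 4 the upper bounds. Section 5 discusses the scope of the results.

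## 2 Framework

Consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\},\tag{P-D}$$

where $A\in\mathbb R^{m\times n}$ has full row rank. We assume that it has an optimal solution.

### 2.1 Search directions and the subproblem

Let $(x,y,z)$ satisfy $x,z>0$, and put $\rho=x^Tz/n$. The affine-scaling direction $\Delta^{(1)}$ solves

$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta z=c-A^Ty-z,\qquad z\Delta x+x\Delta z=-xz .$$

The *direction with right-hand side $g$* solves $A\Delta x=0$, $A^T\Delta y+\Delta z=0$, $z\Delta x+x\Delta z=g$. The centering direction $\Delta^\mu$ has right-hand side $e$. For $j\ge2$, the corrector $\Delta^{(j)}$ has right-hand side $-\sum_{i=1}^{j-1}\Delta x^{(i)}\Delta z^{(j-i)}$. Given $r\ge1$, a *step* is

$$(\hat x,\hat y,\hat z)=(x,y,z)+\alpha\Big(\Delta^{(1)}+\mu\Delta^\mu+\sum_{j=1}^r\omega_j\Delta^{(j+1)}\Big),\quad \alpha\in[0,1],\ \mu\ge0,\ \omega\in\mathbb R^r.\tag{1}$$

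A step multiplies the linear residuals by $1-\alpha$. Let $\nu$ be the product of these factors so far, and let $\varphi_L$ be the mean absolute value of the $m+n$ initial linear residuals. The merit function of [11] is

$$\varphi=\nu\varphi_L+\rho .$$

For $\gamma\in(0,1)$ and $\beta\ge1$, the neighborhood $\mathcal N_{-\infty}(\gamma,\beta)$ is defined by

$$x,z>0,\qquad xz\ge\gamma\rho e,\qquad \nu\le\beta\rho/\rho_0 .\tag{2}$$

**Definition 1.** A step is *admissible* if the new point satisfies (2). The method $\mathrm{OCPM}_r$ starts from a point satisfying (2). At each iteration it takes an admissible step that minimizes $\hat\varphi$ globally.

The method of [11] is $\mathrm{OCPM}_1$ with the restriction $\omega_1\ge0$. Our three theorems also hold with this restriction.

### 2.2 Large and small variables

We reorder the variables as in Bonnans and Gonzaga [2]. Let $(x^*,y^*,z^*)$ be a strictly complementary solution, which exists by the Goldman–Tucker theorem [15]. Let $B$ be the support of $x^*$, let $N$ be its complement, and put

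$$u=(x_B,z_N),\qquad v=(z_B,x_N).$$

The solution becomes $(u^*,0)$ with $u^*>0$.

Let $M$ be the space of pairs $(\Delta u,\Delta v)$ that come from $\Delta x\in\ker A$ and $\Delta z\in\operatorname{range}A^T$. It has dimension $n$, and $\Delta u^T\Delta v=0$ on it. Put $K=\{k:(k,0)\in M\}$. The second components of $M$ are orthogonal to $K$, and they fill $K^\perp$ by a dimension count. Hence

$$M=\{(k+Sq,\,q):k\in K,\ q\in K^\perp\}\tag{3}$$

for a skew-symmetric matrix $S$. For instance, one may take $S$ with range in $K^\perp$ and vanishing on $K$. Any skew-symmetric $S$ satisfying (3) will serve.

For an iterate, define

$$w=xz/\rho,\qquad \bar v=w/u=v/\rho,\qquad f=(\nu/\rho)(u^0-u^*-Sv^0).$$

If the initial point is feasible, we take $f=0$ instead. Since $(u-u^*,v)-\nu(u^0-u^*,v^0)\in M$, in both cases

$$u-u^*\in\rho(S\bar v+f)+K.\tag{4}$$

We call $X=(u,w,f,\rho,S,K)$ the *state* of the iterate. We use the same word for any such tuple with $u,w>0$, $e^Tw=n$, $\rho\ge0$ and $S$ skew-symmetric, and then $\bar v:=w/u$.

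A state defines the inner product $\langle p,q\rangle=\sum_iw_ip_iq_i$, its norm $\|\cdot\|_w$, and the mean $[p]=\langle e,p\rangle/n$. Let $V=\{k/u:k\in K\}$. Let $P$ and $Q$ be the orthogonal projectors onto $V$ and $V^\perp$ for this inner product. Define

$$Tq=Q\big(S(\bar vq)/u\big)\quad(q\in V^\perp),\qquad R=(\mathrm{Id}+\rho T)^{-1}Q .$$

Since $\langle q,Tq\rangle=(\bar vq)^TS(\bar vq)=0$, the operator $R$ is well defined and $\|R\|_w\le1$. Put

$$h=R(1/w),\qquad a=1/w-h .$$

Finally, let $U^{(0)}=\xi^{(0)}=e$ and $\xi^{(1)}=R\big((S\bar v+f)/u\big)$, and define

$$U^{(j)}=-\sum_{i=0}^{j-1}U^{(i)}\xi^{(j-i)}\ \ (j\ge1),\qquad \xi^{(j)}=R\Big(T\xi^{(j-1)}-\sum_{i=1}^{j-1}U^{(i)}\xi^{(j-i)}\Big)\ \ (j\ge2).\tag{5}$$

All these vectors depend continuously on the state, also at $\rho=0$. The formal series $U(s)=\sum_jU^{(j)}s^j$ and $Y(s)=\sum_j\xi^{(j)}s^j$ satisfy $UY=e$. At $\rho=0$ we have $R=Q$, and (5) gives, coefficient by coefficient,

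$$Y-e\in V^\perp,\qquad u(U-e)+s\big(S(\bar vY)+f\big)\in K.\tag{6}$$

**Lemma 1.** *At an iterate, the direction with right-hand side $uvg$ is $(u(g-Rg),\,vRg)$. In particular $\rho\Delta^\mu=(ua,vh)$. Moreover, for $j\ge1$,*

$$\Delta u^{(j)}=\rho^juU^{(j)},\qquad \Delta v^{(j)}=\rho^{j-1}v\big(\rho\xi^{(j)}-\xi^{(j-1)}\big).$$

*Proof.* By (3), $(up,vq)\in M$ if and only if $q\in V^\perp$ and $Qp=\rho Tq$. Together with $p+q=g$, this gives $q=Rg$.

The proposed directions are the coefficients of $\alpha^j$ in $uU(\alpha\rho)$ and $(1-\alpha)vY(\alpha\rho)$. The product of these series is $(1-\alpha)uv$, which gives all the complementarity equations.

For $j\ge2$, membership in $M$ reads $QU^{(j)}=T(\rho\xi^{(j)}-\xi^{(j-1)})$, which follows from (5). For $j=1$ we need $(u-u^*-\rho u\xi^{(1)},\,\rho v\xi^{(1)})\in M$. By (4), this is the definition of $\xi^{(1)}$. □

### 2.3 The subproblem near the optimal set

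We replace $\mu$ and $\omega$ by

$$\sigma=\alpha\mu/\rho,\qquad \kappa_j=\rho^j(\alpha\omega_j-\alpha^{j+1}),$$

and write $\Xi\kappa=\sum_{j=1}^r\kappa_j\xi^{(j)}$. Lemma 1 gives

$$\begin{aligned}\hat u/u&=\sum_{j=0}^{r+1}(\alpha\rho)^jU^{(j)}+\sigma a+\rho\sum_{j=1}^r\kappa_jU^{(j+1)},\\ \hat v/v&=(1-\alpha)\sum_{j=0}^{r+1}(\alpha\rho)^j\xi^{(j)}+\alpha^{r+2}\rho^{r+1}\xi^{(r+1)}+\sigma h-\Xi\kappa+\rho\sum_{j=1}^r\kappa_j\xi^{(j+1)}.\end{aligned}\tag{7}$$

Let $W=\hat u\hat v/(uv)$. Using $UY=e$, we obtain

$$W=(e+\sigma a)\big((1-\alpha)e+\sigma h-\Xi\kappa\big)+\alpha^{r+2}\rho^{r+1}\xi^{(r+1)}+\mathcal R.\tag{8}$$

Here $\mathcal R$ is a polynomial in $(\alpha,\sigma,\kappa)$, of degree at most two in $(\sigma,\kappa)$. Its coefficients are $\mathcal O(\rho)$, and those of the monomials free of $\sigma$ and $\kappa$ are $\mathcal O(\rho^{r+2})$. These estimates are uniform while $\rho$ and the coefficient vectors in (7) stay bounded.

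We have $\hat\rho=\rho[W]$ and $\hat w=wW/[W]$. The objective of the subproblem is

$$\psi:=\hat\varphi/\varphi=1-\alpha+\tau\big([W]-1+\alpha\big),\qquad\tau=\rho/\varphi\in(0,1].\tag{9}$$

The second condition in (2) becomes

$$F_i:=(w_i/\gamma)W_i-[W]\ge0\quad\text{for all }i.$$

The third condition in (2) holds if $[W]\ge1-\alpha$, and it holds strictly if this inequality is strict. For a feasible initial point all directions lie in $M$, so $[W]=1-\alpha+\sigma$ and the third condition is redundant.

## 3 Lower bounds

We first describe limit states from which the method cannot escape. Then we build such states and realize them by linear programs.

### 3.1 Technical results

Label $r+1$ of the coordinates by $I=\{0,1,\dots,r\}$. An iterate is *tight* if $w_i=\gamma$ for all $i\in I$.

**Definition 2.** A state $X^*$ with $\rho=0$ is a *trap* if, for some $\theta>0$:

* **(T1)** $w_i=\gamma$ for $i\in I$, and $w_i>\gamma$ otherwise.
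* **(T2)** $a_0>(1+r\theta)/\gamma$, $\ a_1=\dots=a_r=0$, $\ \min_ia_i<0$ and $0\le[a]<1$.
* **(T3)** $[\xi^{(j)}]=0$ for $1\le j\le r+1$. The restriction of $\xi^{(j)}$ to $I$ is a positive multiple of $e_j-\theta e_0$ for $1\le j\le r$, and of $-e_0$ for $j=r+1$.

In this subsection $a$, $h$ and $\Xi$ denote the values at the trap. We rescale each $\kappa_j$ so that the first $r$ multiples in (T3) equal one. We write $t$ for $\rho^{r+1}$ times the last multiple. Put

$$\ell(\alpha)=1/\gamma-1+\alpha[a],\qquad\Gamma(\alpha)=(1+r\theta)\ell(\alpha)-\alpha a_0 .$$

On $[0,1]$ we have $0<\ell<1/\gamma$. By (T2), the affine function $\Gamma$ satisfies $\Gamma(0)>0>\Gamma(1)$. Its root is

$$\alpha^*=\frac{(1+r\theta)(1/\gamma-1)}{a_0-(1+r\theta)[a]}\in(0,1).\tag{10}$$

Since $h_0=1/\gamma-a_0$, condition (T2) also gives

$$h_0+r\theta\ell(\alpha)<0\qquad(0\le\alpha\le1).\tag{11}$$

At the trap, $a\in V$, while $h$ and $\Xi\kappa$ lie in $V^\perp$. Also $[a]+[h]=1$. By (8), as the state tends to $X^*$, the polynomials $[W]$ and $F_i$ converge coefficientwise to

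$$\begin{aligned}[W^*]&=1-\alpha+\sigma(1-\alpha[a]),\\ F_j^*&=\sigma\ell(\alpha)-\kappa_j\qquad(1\le j\le r),\\ F_0^*&=\sigma(\ell(\alpha)-\alpha a_0)+\theta e^T\kappa+\sigma a_0(\sigma h_0+\theta e^T\kappa).\end{aligned}\tag{12}$$

**Lemma 2.** *Take a sequence of iterates satisfying (2), possibly of different problems, whose states converge to a trap $X^*$. Suppose that all of them are tight, or that all of them come from feasible initial points. From some index on, the subproblem has a solution, and the following hold for any choice of solutions.*

*(i) The new iterates are tight, and their states converge to $X^*$.*

*(ii) If the given iterates are tight, then $\alpha\to\alpha^*$, $\psi\to1-\alpha^*$ and $\sigma+\|\kappa\|=\mathcal O(\rho)$.*

*(iii) If $r=1$, then $\omega_1>0$. Hence the restriction $\omega_1\ge0$ does not change the solutions.*

*Proof.* Let $\mathcal C$ be the set of $(\alpha,\sigma,\kappa)\in[0,1]\times\mathbb R_+\times\mathbb R^r$ for which the point (7) satisfies (2) with $\hat u,\hat v>0$ relaxed to $\hat u,\hat v\ge0$. This set is closed and contains $0$. We minimize $\psi$ over $\mathcal C$. Every minimizer will turn out to have $\alpha>0$ and $\hat u,\hat v>0$, so the minimizers are exactly the solutions of the subproblem.

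*Step 1: the sets $\mathcal C$ are eventually uniformly bounded.* Otherwise, we normalize an unbounded sequence of points and pass to the limit in (7). This gives $(\sigma,\kappa)\ne0$ with $\sigma\ge0$, $\sigma a\ge0$ and $\sigma h-\Xi\kappa\ge0$. Since $a$ has a negative entry, $\sigma=0$. The rows in $I$ then give $\kappa\le0$ and $e^T\kappa\ge0$, so $\kappa=0$, a contradiction. Thus minimizers exist.

*Step 2: minimizers satisfy $(\sigma,\kappa)\to0$ and $\liminf\alpha\ge\alpha^*$.* Fix $\alpha\in(0,\alpha^*)$ and $\delta>0$ with $r\theta\delta<\Gamma(\alpha)$. Take $\kappa_j=\sigma(\ell(\alpha)-\delta)$ with a small fixed $\sigma>0$. By (12) and (T1), every condition in (2) holds strictly in the limit. So this point eventually lies in $\mathcal C$. Letting $\sigma\downarrow0$ and $\alpha\uparrow\alpha^*$, we get $\limsup\min_{\mathcal C}\psi\le1-\alpha^*$.

Now let $(\alpha,\sigma,\kappa)$ be a limit point of minimizers. Since $[W^*]\ge1-\alpha$, Eq. (9) gives $\alpha\ge\alpha^*$. From $F_j^*\ge0$ we get $\kappa_j\le\sigma\ell(\alpha)$, and therefore

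$$0\le F_0^*\le\sigma\Gamma(\alpha)+\sigma^2a_0\big(h_0+r\theta\ell(\alpha)\big).$$

By (11) and $\Gamma(\alpha)\le0$, we have $\sigma=0$. Then $\kappa\le0$ and $e^T\kappa\ge0$, so $\kappa=0$.

*Step 3: the size of a minimizer.* For $i\in I$ put $\zeta_i=w_i/\gamma-1\ge0$, and let $\zeta=\max_{i\in I}\zeta_i$, which tends to zero. Put $E=\sigma+\|\kappa\|+t$. By (8), (T3) and Step 2,

$$\begin{aligned}F_j&=\zeta_j(1-\alpha)+\sigma\ell(\alpha)-\kappa_j+o(E)\qquad(1\le j\le r),\\ F_0&=\zeta_0(1-\alpha)+\sigma(\ell(\alpha)-\alpha a_0)+\theta e^T\kappa-\alpha^{r+2}t+o(E).\end{aligned}\tag{13}$$

These quantities are nonnegative. This bounds each $\kappa_j$ from above and $e^T\kappa$ from below, so $\|\kappa\|=\mathcal O(\zeta(1-\alpha)+\sigma+t)$. The inequality $F_0+\theta\sum_{j=1}^rF_j\ge0$ then yields

$$\sigma\big(-\Gamma(\alpha)+o(1)\big)+t\big(\alpha^{r+2}+o(1)\big)\le\mathcal O\big(\zeta(1-\alpha)\big).\tag{14}$$

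We claim that $\alpha<1$ and $E=o(1-\alpha)$. This is clear along subsequences on which $\alpha$ stays away from $1$. Along subsequences with $\alpha\to1$, it follows from (14), because $\Gamma(1)<0$ and $t>0$.

By (7), we conclude that $\hat u/u\to e$ and $\hat v/((1-\alpha)v)\to e$. Hence $\hat u,\hat v>0$. Since $\hat f=f(1-\alpha)/[W]$, the new states converge to $X^*$. In particular $F_i>0$ for $i\notin I$.

In the tight case $\zeta=0$, and (14) with Step 2 forces $\sigma>0$, $\alpha\to\alpha^*$ and $t=o(\sigma)$. Then $F_0+\theta\sum_{j=1}^rF_j=o(\sigma)$, so each of these nonnegative terms is $o(\sigma)$. Therefore

$$\kappa_j=\sigma(\ell(\alpha^*)+o(1)),\qquad[W]-1+\alpha=\sigma(1-\alpha^*[a]+o(1))>0.\tag{15}$$

So $\psi\to1-\alpha^*$, and the third condition in (2) is strict. In the feasible case that condition is redundant.

*Step 4: tightness.* By Step 3, a minimizer is a local minimizer of $\psi$ subject only to $\sigma\ge0$ and $F_i\ge0$ for $i\in I$. The Fritz John conditions give nonnegative multipliers, not all zero and vanishing on inactive constraints, with

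$$\lambda\nabla\psi=\sum_{i\in I}\lambda_i\nabla F_i+\lambda'\nabla\sigma.\tag{16}$$

We have $\partial_\alpha\psi\to-1$ and $\partial_\alpha F_i\to0$ for $i\in I$. Hence $\lambda=o(\sum_i\lambda_i)$. Also $\sum_i\lambda_i>0$, since otherwise all multipliers vanish. Normalize this sum to one.

The $\kappa_j$ component of (16) gives $\lambda_j=\theta\lambda_0+o(1)$. So every $\lambda_i$ has a positive limit, and $F_i=0$ for all $i\in I$. This proves (i).

If $r=1$, then $F_1=0$ and (13) give $\kappa_1\ge-o(\rho^2)$. Hence $\alpha\omega_1\ge\alpha^2-o(\rho)>0$, which is (iii).

*Step 5: the bound on $\sigma$ in the tight case.* Here $\lambda'=0$. Let $\mathcal D=\sigma\partial_\sigma+\sum_j\kappa_j\partial_{\kappa_j}$, and let $F_{i,k}$ be the part of $F_i$ of degree $k$ in $(\sigma,\kappa)$. Since $F_i=0$, Euler's identity gives $\mathcal DF_i=F_{i,2}-F_{i,0}$.

By (8), $F_{i,0}=\mathcal O(t)$. By (12) and (15), $F_{j,2}=o(\sigma^2)$ for $1\le j\le r$, and

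$$F_{0,2}=\sigma^2\big(a_0(h_0+r\theta\ell(\alpha^*))+o(1)\big),\qquad\mathcal D\psi=\tau\sigma\big(1-\alpha^*[a]+o(1)\big)>0.$$

Thus (16) and (11) give $0\le\sum_i\lambda_i\mathcal DF_i\le-c_0\sigma^2+\mathcal O(t)$ for a constant $c_0>0$. Hence $\sigma=\mathcal O(\rho^{(r+1)/2})=\mathcal O(\rho)$. With (15), this proves (ii). □

**Proposition 1.** *Let $X^*$ be a trap and let $\delta>0$. If an iterate is tight and its state is close enough to $X^*$, then the method continues forever, and from that iterate on*

$$|\varphi_{k+1}/\varphi_k-(1-\alpha^*)|\le\delta .$$

*If the initial point is feasible, satisfies (2) and has state close enough to $X^*$, the same holds for all $k\ge1$.*

*Proof.* By Lemma 2 there is a neighborhood $\mathcal U$ of $X^*$ with the following property. For every tight iterate with state in $\mathcal U$, the subproblem is solvable, and each solution gives a tight iterate with

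$$|\psi-1+\alpha^*|\le\delta,\qquad[W]\le1-\alpha^*/2,\qquad \alpha\le(1+\alpha^*)/2,\qquad\sigma+\|\kappa\|=\mathcal O(\rho),$$

uniformly on $\mathcal U$. Otherwise a sequence of counterexamples would contradict the lemma.

By (7) and (8), such a step changes $u$, $w$ and $f$ by $\mathcal O(\rho)$. It leaves $S$ and $K$ fixed, and it multiplies $\rho$ by at most $1-\alpha^*/2$. While the states stay in $\mathcal U$, their total change is therefore at most a constant times the starting value of $\rho$. If the starting state is close enough to $X^*$, induction shows that the states never leave $\mathcal U$. The last assertion follows from this and Lemma 2(i). □

### 3.2 Building a trap

Fix $\gamma$, let $r=o(n)$, and let $n$ be large. We treat two cases together: Case M, for Mehrotra's point, with $\gamma<1/2$, and Case F, for feasible points, with $\gamma<1$.

Partition the coordinates into a set $N$ of size $r+3$ and

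$$B=I\cup J\cup\{g,o,o',+,-\},\qquad|J|=n-2r-9 .$$

Let $q=e_+-e_-\in\mathbb R^B$. Let $p\in\mathbb R^N$ have equally spaced entries from $-1$ to $1$, and let $l_0$ be the index with $p_{l_0}=1$. Note that $e^Tp=0$. Set

$$u_i=\gamma\ \ (i\in I),\quad u_j=\gamma+1/n\ \ (j\in J),\quad u_o=u_\pm=2,\quad u_{o'}=3,\quad u_l=\bar u\ \ (l\in N).$$

Put $\bar v=e+(q,p)/3$ and $w=u\bar v$. Let $K$ be spanned by $ud$, where $d_0=1$, $d_j=\chi$ on $J$, and $d$ vanishes outside $\{0,g\}\cup J$. Thus $d$ spans $V$. The remaining values are as follows.

| | $\bar u$ | $u_g$ is fixed by | $\chi$ | $d_g$ is fixed by | $f$ |
|---|---|---|---|---|---|
| Case M | $n/(2r+6)$ | $e^Tu_B=n/2$ | $1/\sqrt n$ | $u^T(ud)=0$ | $e$ |
| Case F | $2$ | $e^Tu=n$ | $\sqrt{(1-\gamma)/n}$ | $\bar v^T(ud)=0$ | $0$ |

In both cases $e^Tw=n$.

Let $\mathcal L$ be the linear space of $B\times N$ matrices $C'$ whose rows $\pm$ and column $l_0$ vanish, and which satisfy $C'e=0$ and $e^TC'=u_B^TC'=0$. For $C'\in\mathcal L$ and $\epsilon>0$, put

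$$C=\epsilon^{-2}(qp^T+\epsilon C'),\qquad S=\begin{pmatrix}0&C\\-C^T&0\end{pmatrix}.$$

Then $Se=Su=0$.

**Lemma 3.** *For all large $n$, there are $C'\in\mathcal L$ and $\epsilon>0$ such that $(u,w,f,0,S,K)$ is a trap with $\theta=1/n$. As $n\to\infty$, $\sqrt n\,\alpha^*$ tends to $2(1-\gamma)$ in Case M and to $2\sqrt{1-\gamma}$ in Case F.*

*Proof.* In Case M, $u_g\sim(1/2-\gamma)n$ and $d_g=-\Theta(n^{-3/2})$. In Case F, $u_g\sim(1-\gamma)n$ and $d_g\sim-\gamma\chi/(1-\gamma)$. So (T1) holds.

The limit of $\|d\|_w^2$ is $\gamma+\gamma$ in Case M and $\gamma+\gamma(1-\gamma)+\gamma^2$ in Case F. Both equal $2\gamma$. Since $a=P(1/w)=(e^Td)\,d/\|d\|_w^2$, we obtain

$$a_0\sim n\chi/(2\gamma),\qquad a_1=\dots=a_r=0,\qquad a_g<0 .$$

Moreover, $[a]\to1/2$ in Case M and $[a]=0$ in Case F. As $r\theta\to0$, condition (T2) holds, and (10) gives the stated limits. Note also that $Pe\ne0$ in Case M and $Pe=0$ in Case F.

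It remains to arrange (T3), with $n$ now fixed. Write $\epsilon^2S=S_0+\epsilon S'$. Replace $s$ by $\epsilon^2s$ in $U$ and $Y$. This multiplies each $\xi^{(j)}$ by a positive number, which does not affect (T3). The new series satisfy (5) and (6) with $S_0+\epsilon S'$ and $\epsilon^2f$ in place of $S$ and $f$. Their coefficients are polynomials in $(\epsilon,C')$. The estimates below are coefficientwise in $s$.

*The series at $\epsilon=0$.* The range of $S_0$ is supported on $\{+,-\}\cup N$, where $d$ vanishes. By (5), $U=Y=e$ on $B'=B\setminus\{+,-\}$. On $N$, Eq. (6) gives

$$Y_l=\frac1{1+p_l\vartheta(s)},\qquad\vartheta(s)=\frac{s\,q^T(\bar vY)_B}{\bar u}=\frac{2s}{3\bar u}+\mathcal O(s^2).$$

Let $H(s)$ be the series $(\bar vY)_N$ at $\epsilon=0$. For $\pi\in\mathbb R^N$,

$$\pi^TH(s)=\sum_{k\ge0}(-\vartheta(s))^k\sum_{l\in N}\pi_l(1+p_l/3)p_l^k .$$

The polynomials $1$ and $(1+x/3)x^k$, $0\le k\le r$, form a basis of the polynomials of degree at most $r+1$. The $r+2$ nodes $p_l$ with $l\ne l_0$ are distinct, and $\vartheta'(0)\ne0$. Hence, for $1\le j\le r+1$, there is a vector $\pi^{(j)}$ with

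$$\pi^{(j)}_{l_0}=0,\qquad e^T\pi^{(j)}=0,\qquad(\pi^{(j)})^TH(s)=s^{j-1}+\mathcal O(s^{r+1}).\tag{17}$$

*First order in $\epsilon$.* Put $Z(s)=s\,(C'H(s),0)/u$. On $B'$ we have $U-e=-(Y-e)+\mathcal O(\epsilon^2)$. Since $d$ is supported on $B'$, Eq. (6) gives

$$Y-e=\epsilon QZ+\mathcal O(\epsilon^2)\quad\text{on }B'.\tag{18}$$

Next, $Y-Pe\in V^\perp$, so $\bar v(Y-Pe)\in K^\perp$. Take the scalar product of this vector with the second relation in (6). Using skew-symmetry and $\langle U,Y\rangle=n$, we get

$$n-n[Y]-\langle U-e,Pe\rangle-s(\bar vPe)^T(S_0+\epsilon S')(\bar vY)+\epsilon^2s\,f^T\big(\bar v(Y-Pe)\big)=0 .$$

In Case F this says $[Y]=1$ exactly. In Case M we have $\langle U-e,Pe\rangle=-\langle Y-e,Pe\rangle+\mathcal O(\epsilon^2)=\mathcal O(\epsilon^2)$, so

$$[Y]-1=-\epsilon\langle Pe,Z\rangle/n+\mathcal O(\epsilon^2).\tag{19}$$

*Solving for $C'$.* Let $\Phi(\epsilon,C')$ list the coefficients of $s,\dots,s^{r+1}$ in $(Y-e)_I/\epsilon$ and, in Case M, also in $([Y]-1)/\epsilon$. By (18) and (19), $\Phi$ is a polynomial map and $\Phi(0,\cdot)$ is linear. We show that this linear map is onto.

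Let $Z^{(1)},\dots,Z^{(r+1)}$ be any vectors supported on $B'$ with $u^TZ^{(j)}=(u^2)^TZ^{(j)}=0$. By (17), the matrix $C'=\sum_j(uZ^{(j)})_B(\pi^{(j)})^T$ lies in $\mathcal L$ and makes them the coefficients of $s,\dots,s^{r+1}$ in $Z$.

The entries $Z^{(j)}_I$ and the number $\langle d,Z^{(j)}\rangle$ can be prescribed freely. Indeed, one entry in $J$ sets this number, and the entries $o,o'$ then enforce the two constraints. So $(QZ^{(j)})_I$ and, in Case M, $\langle Pe,Z^{(j)}\rangle$ can be prescribed freely as well.

By the implicit function theorem, $\Phi(\epsilon,\cdot)$ attains any given value when $\epsilon>0$ is small enough. We choose the value required by (T3). □

### 3.3 The examples

We recall Mehrotra's initial point [9]. Let $\tilde x$ be the least-norm solution of $Ax=b$, and let $y^0=(AA^T)^{-1}Ac$ and $\tilde z=c-A^Ty^0$. Put

$$x'=\tilde x+\max\{0,-\tfrac32\min\tilde x\}\,e,\qquad z'=\tilde z+\max\{0,-\tfrac32\min\tilde z\}\,e .$$

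Then

$$x^0=x'+\frac{x'^Tz'}{2e^Tz'}\,e,\qquad z^0=z'+\frac{x'^Tz'}{2e^Tx'}\,e.\tag{20}$$

**Theorem 1** (Lower bound). *Fix $\gamma\in(0,1)$ and $\beta\ge1$, and let $1\le r=r(n)=o(n)$. The following hold for all large $n$. The $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $k$.*

*(i) If $\gamma<1/2$, there is a strictly feasible pair (P-D) with $n$ variables whose Mehrotra point satisfies $\min_ix_i^0z_i^0=\gamma\rho_0$ and Assumption 1 of [11]. Every run of $\mathrm{OCPM}_r$ from this point continues forever, and*

$$\frac{\varphi_{k+1}}{\varphi_k}=1-\frac{2(1-\gamma)+o(1)}{\sqrt n}\qquad\text{for all }k\ge0 .$$

*(ii) There is a pair (P-D) with $n$ variables and a nonempty relatively open set of strictly feasible initial points satisfying (2). Every run from these points continues forever, and*

$$\frac{\varphi_{k+1}}{\varphi_k}=1-\frac{2\sqrt{1-\gamma}+o(1)}{\sqrt n}\qquad\text{for all }k\ge1 .$$

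*Proof.* We apply Proposition 1, with $\delta=1/n$, to the traps of Lemma 3. Let $D$ be a positive diagonal $B\times B$ matrix, and let $A$ be any matrix of full row rank with

$$\ker A=\big\{\big(D(\lambda(ud)_B+Cx_N),\ x_N\big):\lambda\in\mathbb R,\ x_N\in\mathbb R^N\big\}.$$

Then (3) holds, with $K$ and $S$ built from $D(ud)_B$ and $DC$.

*Part (ii).* Use Case F with $D=\mathrm{Id}$. Put $(u^0,v^0)=(u,\rho_0\bar v)$, $b=Ax^0$, $c=z^0$ and $y^0=0$. This point is strictly feasible. Since $v^0\in K^\perp$, the point $(u-Sv^0,0)$ is a strictly complementary solution when $\rho_0$ is small. So $(B,N)$ is the optimal partition, and the initial state tends to the trap as $\rho_0\to0$.

Fix a small $\rho_0$. Proposition 1 applies to all nearby feasible points with $xz>\gamma\rho e$. These form a relatively open set. It is nonempty, because a short move along $\Delta^\mu$ leads into it.

*Part (i).* Use Case M, and let $\eta>0$ be small. Let $u'\in\mathbb R^B$ be a positive vector that agrees with $u_B$ outside $I\cup\{g\}$ and satisfies $e^Tu'=n/2$. We specify $u'_I$ below. Take $D=\operatorname{diag}(u_B/u')$ and

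$$\tilde x=\big(u'-\tfrac12\eta\epsilon^2q,\ \eta p\big),\qquad\tilde z=\big(\eta q,\ \bar ue+\eta\epsilon^2e_{l_0}\big),\qquad b=A\tilde x,\qquad c=\tilde z .$$

We have $u^T(ud)=0$, $d_\pm=0$, $u_B^TC=0$ and $C^Tq=2\epsilon^{-2}p$, so $\tilde x\perp\ker A$. We have $Ce=0$ and $Ce_{l_0}=\epsilon^{-2}q$, so $\tilde z\in\ker A$. Hence $\tilde x$ and $\tilde z$ are Mehrotra's least-squares vectors, and $y^0=0$. They satisfy

$$\min\tilde x=\min\tilde z=-\eta,\qquad\tilde x^T\tilde z=0,\qquad e^T\tilde x=n/2,\qquad e^T\tilde z=n/2+\eta\epsilon^2 .$$

By (20), $x^0=\tilde x+\delta_xe$ and $z^0=\tilde z+\delta_ze$. Each of the numbers $\delta_x$, $\delta_z$ and $\rho_0$ is $3\eta+\mathcal O(\eta^2)$, and none depends on $u'$. We now set

$$u_i'=\gamma\rho_0/\delta_z-\delta_x\qquad(i\in I).$$

This makes the initial point tight. As $\eta\to0$ we have $u'\to u_B$, $D\to\mathrm{Id}$, $u^0\to u$ and $v^0/\rho_0\to\bar v$.

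Write $(\tilde u,\tilde v)$ for $(\tilde x,\tilde z)$ after reordering. Then $\tilde v=\eta(q,p)\in K^\perp$. So $u^*=\tilde u-S\tilde v$ gives a strictly complementary solution for small $\eta$, and

$$f=\big((u^0-\tilde u)-S(v^0-\tilde v)\big)/\rho_0\to e ,$$

because $Se=0$ in the limit. Thus the initial state tends to the trap. For small $\eta$, the point satisfies (2) by (T1), and Proposition 1 applies.

The vector $d$ has entries of both signs, so $K^\perp$ contains arbitrarily small positive vectors $v$. The points $(u^*+Sv,v)$ are then strictly feasible.

Finally, Assumption 1 of [11] asks that a finite quantity determined by $x^0,z^0,x^*,z^*$ be less than the fourth power of the largest absolute entry of the data. Multiplying $A$ and $b$ by a large constant achieves this. It changes neither these vectors nor the initial state. □

The choice $\gamma\le1/10$, $\beta=1$, $r=1$ in part (i) is the setting analyzed in [11].

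## 4 Upper bounds

### 4.1 A technical result

The next lemma is a standard estimate; compare Güler and Ye [5] and Wright [15]. It remains valid when further directions with optional weights are added to (1).

**Lemma 4.** *Along an infinite run, $T$, $a$, $h$, and the vectors $U^{(j)}$ and $\xi^{(j)}$ with $j\le r+1$, are bounded. Moreover $a=P(1/w)+\mathcal O(\rho)$ and $\varphi_k\to0$.*

*Proof.* The zero step is admissible, so $\rho\le\varphi_0$. Put $u^\nu=\nu u^0+(1-\nu)u^*$. Since $(u-u^\nu,v-\nu v^0)\in M$,

$$(u^\nu)^Tv+\nu u^Tv^0=n\rho+\nu(u^\nu)^Tv^0=\mathcal O(\rho),$$

where the last estimate uses (2). The entries of $u^\nu$ are bounded away from zero. So $\bar v$ is bounded, and so is $1/u=\bar v/w$. By (2), $f$ is bounded and $\gamma e\le w\le ne$. This proves the boundedness claims and gives $R=Q+\mathcal O(\rho)$.

Take $\mu=\rho/2$ and $\omega=0$. By Lemma 1, $\hat u/u$ and $\hat v/v$ equal $e+\mathcal O(\alpha)$, and $wW=(1-\alpha)w+\alpha e/2+\mathcal O(\alpha^2)$. A small fixed $\alpha$ is therefore admissible at every iterate, with $\psi\le1-\alpha/4$. Hence $\varphi_k\to0$. □

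### 4.2 Convergence rates

**Theorem 2** (Matching upper bound). *Let (P-D) have an optimal solution, and let $\gamma\in(0,1)$, $\beta\ge1$, $r\ge1$ and $n\ge1/\gamma$. Every infinite run of $\mathrm{OCPM}_r$ satisfies*

$$\limsup_{k\to\infty}\frac{\varphi_{k+1}}{\varphi_k}\le1-\frac{2(1-\gamma)}{\sqrt n+1-\gamma}.$$

*If the initial point is feasible, then*

$$\limsup_{k\to\infty}\frac{\varphi_{k+1}}{\varphi_k}\le1-\frac{2\sqrt{1-\gamma}}{\sqrt n+\sqrt{1-\gamma}}.$$

*Proof.* Write the claimed bound as $1-\bar\alpha$, and fix $\alpha\in(0,\bar\alpha)$. Take $\omega_j=\alpha^j$, so that $\kappa=0$, and take $\sigma=\sqrt\rho$. Then $\psi\to1-\alpha$, so it suffices to show that this step is admissible for all large $k$. Positivity follows from (7). By (8),

$$\begin{aligned}\gamma F_i&=(1-\alpha)(w_i-\gamma)+\sigma\big(1-\gamma-\alpha(w_ia_i-\gamma[a])\big)+\mathcal O(\sigma^2),\\ [W]-1+\alpha&=\sigma(1-\alpha[a])+\mathcal O(\sigma^2).\end{aligned}\tag{21}$$

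Suppose that the step is inadmissible infinitely often. Pass to a subsequence of such iterates on which $w$ and $P$ converge. If $\lim w_i>\gamma$, then $F_i>0$ eventually. In the rest of the proof we use the limiting values, and we take $i$ with $w_i=\gamma$.

Since $2P-\mathrm{Id}$ is an isometry, any vectors $p,q$ satisfy

$$\langle p,Pq\rangle\le\tfrac12\big(\|p\|_w\|q\|_w+\langle p,q\rangle\big).\tag{22}$$

Take $p=e_i-\gamma e/n$ and $q=1/w$. Then $\|p\|_w^2\le\gamma$, $\|q\|_w^2\le n/\gamma$ and $\langle p,q\rangle=1-\gamma$. Hence

$$w_ia_i-\gamma[a]\le(\sqrt n+1-\gamma)/2=(1-\gamma)/\bar\alpha .$$

Taking $p=e/n$ instead gives $[a]\le(\gamma^{-1/2}+1)/2\le1/\bar\alpha$. So both coefficients of $\sigma$ in (21) have positive limits. The step is eventually admissible along the subsequence, a contradiction.

In the feasible case $v\in K^\perp$, so $Pe=0$ and $[a]=0$. Apply (22) with $p=e_i$ and $q=1/w-e$. Now $\|q\|_w^2\le n(1-\gamma)/\gamma$, so

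$$w_ia_i\le\big(\sqrt{n(1-\gamma)}+1-\gamma\big)/2 .$$

This is $(1-\gamma)/\bar\alpha$ for the second bound, and the same argument applies. □

Let $\Delta^\times$ be the direction with right-hand side

$$-\big(\Delta x^{(1)}\Delta z^\mu+\Delta z^{(1)}\Delta x^\mu\big).$$

The vector in parentheses is called $L_{1,0}$ in [11], where it is computed only as a coefficient of the subproblem. Such cross terms also occur, with prescribed weights, in high-order methods that expand a centered direction, such as that of Hung and Ye [6].

**Theorem 3** (One mixed corrector). *Let (P-D) have an optimal solution, and let $\gamma\in(0,1)$, $\beta\ge1$ and $r\ge1$. Add the term $\omega_\times\Delta^\times$ inside the parentheses in (1), and optimize also over $\omega_\times\ge0$. Then every infinite run satisfies $\varphi_k\to0$ and $\varphi_{k+1}=\mathcal O(\varphi_k^2)$.*

*Proof.* Lemma 4 gives $\varphi_k\to0$ and $Ra=\mathcal O(\rho)$. By Lemma 1, the right-hand side of $\rho\Delta^\times$ is $uv(a+\mathcal O(\rho))$. Hence $\rho\Delta u^\times/u=a+\mathcal O(\rho)$ and $\rho\Delta v^\times/v=\mathcal O(\rho)$.

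For $\delta\in(0,1)$, take $\kappa=0$, $\sigma=(1-\alpha)\delta$ and $\omega_\times=\delta\rho$. By (7), uniformly in $\alpha$,

$$\hat u/u=e+\delta a+\mathcal O(\rho),\qquad\hat v/v=(1-\alpha)(e+\delta h)+\mathcal O(\rho).$$

Therefore $wW=(1-\alpha)(w+\delta e+\mathcal O(\delta^2))+\mathcal O(\rho)$. Fix $\delta$ small. Then each of $\hat u_i/u_i$, $\hat v_i/v_i$, $F_i$ and $[W]-1+\alpha$ is at least $c_1(1-\alpha)-c_2\rho$, for positive constants $c_1,c_2$. For large $k$, the step with $1-\alpha=2c_2\rho/c_1$ is thus admissible, and it has $\psi=\mathcal O(\rho)=\mathcal O(\varphi)$. □

*Remark 1.* The examples must have more than one optimal solution. If the solution is unique, then $K=\{0\}$ and $a=\mathcal O(\rho)$. Take $\alpha=1$, $\kappa=0$ and $\sigma$ equal to a large constant times $\rho^{r+1}$. Then $wW=\sigma e+\mathcal O(\rho^{r+1})$ by (8), and the step is admissible for large $k$. So $\mathrm{OCPM}_r$ itself satisfies $\varphi_{k+1}=\mathcal O(\varphi_k^{r+2})$.

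## 5 Final remarks

The Q-linear convergence established in [11] is the true worst-case behavior of OCPM. Its worst asymptotic factor is $1-\Theta(1/\sqrt n)$, the same order as that of a short-step method. Adding $o(n)$ optimally weighted Taylor correctors does not change even the leading constant. What the method lacks is the mixed direction $\Delta^\times$.

The lower bound uses exact minimization, the restriction $\mu\ge0$, a common primal and dual steplength, and a fixed neighborhood, all as in the analysis of [11]. It does not model rounding errors, presolving or data scaling. The initial points in the examples are close to the optimal set, and we have not estimated the size of the data. Theorem 2 is asymptotic in $k$, so it does not give an $\mathcal O(\sqrt n\ln(1/\varepsilon))$ bound for a whole run.
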